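# Sample-Adaptivity Tradeoff in Learning Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning an $\varepsilon$-equilibrium of an unknown $n\times m$ zero-sum game, $n\le m$, from noisy payoffs collected in $R$ adaptive rounds. For every $R$ up to the order of $\varepsilon^{-1/2}$, we show that the optimal sample complexity is
$$\widetilde\Theta\left(\frac{m+nm/R^4}{\varepsilon^2}\right).$$
When $\varepsilon\lesssim n^{-1/2}$, this holds for all $R$. In that regime, $\widetilde\Theta(n^{1/4})$ rounds are necessary and sufficient to match fully adaptive algorithms, however small $\varepsilon$ is. Our algorithm samples lazily inside a variance ellipsoid, following an idea of Haghtalab, Montasser and Qiao, while it tracks a path of regularized equilibria. The main new ingredient shows that when the two players use independent data, the estimation error at an empirical equilibrium behaves like fresh Gaussian noise.

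## 1 Introduction

A system trained by self-play alternates between choosing which matches to run and learning from their outcomes. Matches chosen together can run in parallel, but each revision of the plan must wait for earlier results.

For a single agent, revisions have little statistical value: nearly optimal rates in multi-armed bandits are attainable with very few batches [AAAK17, GHRZ19]. For two agents with $n\le m$ actions, the known bounds are far apart. Sampling every pair of actions finds an $\varepsilon$-equilibrium with $\widetilde O(nm/\varepsilon^2)$ samples. No-regret dynamics need only $\widetilde O(m/\varepsilon^2)$ samples, but take $\widetilde O(1/\varepsilon^2)$ rounds [GK95].

Qiao and Wang [QW24] introduced self-play under adaptivity constraints. Their algorithm uses very few batches and pays for the product $nm$. They left open whether optimal batch complexity is compatible with the optimal statistical rate. We study the quantitative form of this problem:

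> *How many samples does it take to solve a zero-sum game in $R$ rounds, and how many rounds remove the product of the two action counts?*

**Our Contributions and Results.** We answer both questions up to logarithmic factors.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that the following holds whenever $\min\{R,n^{1/4}\}\le\kappa/\sqrt\varepsilon$. The optimal sample complexity of finding an $\varepsilon$-equilibrium in $R$ rounds, with probability $2/3$, is $\widetilde\Theta\big((m+nm/R^4)/\varepsilon^2\big)$.*

The hidden factors are polylogarithmic in $m$ and independent of $\varepsilon$. For $\varepsilon\le\kappa^2/\sqrt n$, the theorem covers every $R$, and the round complexity of sample-optimal learning is $\widetilde\Theta(n^{1/4})$.

| Sample Complexity | Round Complexity | Reference |
|---|---|---|
| $\widetilde O(nm/\varepsilon^2)$ | $1$ | Uniform sampling |
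| $\widetilde O(nm/\varepsilon^2)$, with low regret | $O(\log\log(m/\varepsilon))$ | [QW24] |
| $\widetilde O(m/\varepsilon^2)$ | $\widetilde O(1/\varepsilon^2)$ | [GK95] |
| $\widetilde O((m+nm/R^4)/\varepsilon^2)$ | $R$ | Theorem 2 |
| $\Omega((m+nm/R^4)/\varepsilon^2)$ | $R$ | Theorem 3 |

*Table 1: Learning an $n\times m$ zero-sum game. The last two rows assume the condition of Theorem 1.*

### 1.1 Related Work

**On-Demand Sampling.** Haghtalab, Montasser and Qiao [HMQ25] study rounds of sampling in multi-distribution learning. They maintain caps $\overline w$ that record how much each source has been sampled, and reuse the data while the weights stay in the ellipsoid $\sum_iw_i^2/\overline w_i\le1$. A trajectory bound of [ZZC+24] controls the total size of the caps. We adopt this plan, along with their use of a hidden sequence of indices in lower bounds. In their setting, one sample evaluates every hypothesis. Here a sample concerns a single matrix entry, so uniform convergence over the ellipsoid is unavailable.

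**Query Complexity of Games.** Exact payoff queries are studied in [FS14, HN18], and matrix-vector queries in [KS25, KOS25]. These works count queries without budgeting rounds. Our hard instance combines pointer chasing [NW93] with a bidiagonal chain of the kind used in first-order lower bounds [OX21]. Hidden paths also appear in [HN18].

**Techniques.** Our regularized path is a piecewise quadratic analogue of the logit equilibrium path [MP95]. Lemma 7 is a Kac–Rice computation [AW09], in the spirit of counting equilibria of random vector fields [FK16]. The bias caused by using a random matrix together with its transpose is familiar from message passing [BM11]. Lemma 4 uses a signed kernel, as in reductions between statistical models [LBP24].

## 2 Preliminaries

**Learning Zero-Sum Games.** Let $M\in[-1,1]^{n\times m}$ be unknown, with $n\le m$ and $m\ge2$. A sample of entry $(i,j)$ is an independent draw from a fixed distribution on $[-1,1]$ with mean $M_{ij}$. In each round, the algorithm requests a multiset of entries, based on earlier rounds. Its sample complexity is the worst-case total number of samples. The goal is a pair $z=(x,y)\in\Delta_n\times\Delta_m$ with
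$$\operatorname{gap}(z):=\max_i(My)_i-\min_j(M^\top x)_j\le\varepsilon.$$
For failure probability $\delta\le1/3$, the notation $\widetilde O$ hides powers of $\log(m/\delta)$.

**Variational Inequalities.** A point $v\in\mathcal C$ *solves* $\mathrm{VI}(F,\mathcal C)$ if $\langle F(v),v'-v\rangle\ge0$ for all $v'\in\mathcal C$. If $\mathcal C$ is compact and convex and $F$ is continuous and strongly monotone, there is exactly one solution. We write
$$A=\begin{pmatrix}0&-M\\M^\top&0\end{pmatrix},\qquad\text{so that}\qquad \operatorname{gap}(z)=\max_{z'\in\Delta_n\times\Delta_m}\langle Az,z-z'\rangle.$$
Unmarked vector norms are Euclidean.

## 3 Sample-Adaptivity Tradeoff for Zero-Sum Games

### 3.1 Overview of Upper Bound

**Theorem 2.** *Let $L=\lceil\log_2m\rceil+1$. For every integer $1\le T\le n^{1/4}$, Algorithm 1 finds an $\varepsilon$-equilibrium with probability $1-\delta$. It uses $T(L+1)$ rounds and $\widetilde O\big(nm+nm/(\varepsilon^2T^4)\big)$ samples.*

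This gives the upper bound of Theorem 1. If $R\le L$, sample uniformly. Otherwise take $T=\min\{\lfloor R/(L+1)\rfloor,\lfloor n^{1/4}\rfloor\}$. Since $T\le\varepsilon^{-1/2}$, the term $nm$ is absorbed.

**Additional Notation.** By duplicating actions, assume that $n$ and $m$ are powers of two. The $L$ *levels* are the integers $l$ from $l_0=\log_2(n/m)$ to $\log_2n$. Each of the $n+m$ actions $i$ has a *copy* $a=(i,l)$ at every level, with *capacity* $c_a=c_l=2^l/n$. There are $d=(n+m)L$ copies, and $c(Y)$ denotes the total capacity of a set $Y$ of copies. For $v\in\mathbb R^d$, define
$$(Pv)_i=\sum_l\sqrt{c_l}\,v_{i,l},\qquad \mathcal C=\{v:0\le v_a\le\sqrt{c_a},\ Pv\in\Delta_n\times\Delta_m\},\qquad b_{i,l}=2(l-l_0)\sqrt{c_l}.$$
Thus copy $a$ carries probability mass $\sqrt{c_a}v_a\le c_a$. It is *full* if equality holds. We call $v\in\mathcal C$ *stacked* if every copy below a nonzero copy of the same action is full. The *height* of action $i$ is
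$$h_i(v)=\max(\{0\}\cup\{l:v_{i,l}>0\}).$$

A *cap vector* $k$ assigns an integer $k_i\ge4$ to each action. Copy $(i,l)$ is *covered* if $l\le k_i$, and $k=\infty$ covers all copies. The *precision* of $a=(i,l)$ is $N_a=\max\{1,2^l\}$ if $a$ is covered, and $N_a=1$ otherwise. Put $D=\operatorname{diag}(\sqrt{c_a/N_a})$.

A *table* contains a standard Gaussian vector $\zeta\in\mathbb R^d$ and a collection of independent estimates. For each ordered pair of copies $(i,l),(i',l')$, and each possible pair $N,N'$ of their precisions, it has one estimate with law $\mathcal N(A_{ii'},\lambda^2/(NN'))$. Lemma 4 produces such estimates from bounded samples. When $i$ and $i'$ belong to the same player, $A_{ii'}=0$ and no samples are needed.

A cap vector selects from a table a $d\times d$ matrix $\widehat A$. With $C$ a sufficiently large constant, set
$$s=C\sqrt{\ln(m/\delta)},\quad \sigma=\frac1{20s},\quad \lambda=\frac{\varepsilon T^2}{CsL^3},\quad \theta_t=\frac{4Lt^2}{\varepsilon T^2},\quad \rho_t=\frac{400L^2}{t^2},\quad \beta_t=\frac{\lambda\theta_t}{\sigma}.$$
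Writing $\widehat S_{aa'}=\sqrt{c_ac_{a'}}\widehat A_{aa'}$, the empirical operator is
$$\widehat F_{t,k}(v)=\theta_t\widehat Sv+v+b+\sigma\sqrt{1-\|\beta_tDv\|^2}\;D\zeta.$$

We call $v$ *admissible* for $(t,k)$ if it is stacked and the uncovered copies in its support have total capacity at most $9\rho_t$. Equation (4) below shows that the square root is defined at admissible points.

> **Algorithm 1: Lazy Path Following**
>
> Keep independent tables $0,1,\dots,L$. Sample each estimate when it is first needed, and store it. Initialize $k=(4,\dots,4)$.
>
> For $t=1,\dots,T$:
> 1. **Cap updates.** For $j=1,\dots,L$: spend one round filling the part of table $j$ selected by $k$. Using that table, find an admissible solution $v$ of $\mathrm{VI}(\widehat F_{t,k},\mathcal C)$. Set $k\leftarrow h(v)+4$.
> 2. **Checkpoint.** Spend one round filling the part of table $0$ selected by $k$. Using that table, find a stacked solution $q_t$ of $\mathrm{VI}(\widehat F_{t,k},\mathcal C_k)$, where $\mathcal C_k$ consists of the points of $\mathcal C$ supported on covered copies. Set $k\leftarrow h(q_t)+4$.
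>
> Output $Pq_T$.

Each solution is chosen by a fixed rule that sees only $t$, $k$ and the selected part of the table. The algorithm gives up if no solution exists or if it would exceed its sample budget.

**Technical Overview.** The true regularized equilibria move by $\widetilde O(1/t)$ in phase $t$. Because $v$ is a square-root coordinate system, only $\widetilde O(1/t^2)$ probability mass reaches uncovered copies. That mass is evaluated with noise $\lambda$, so the final error is about $\lambda/T^2$. Estimating the matrix at this noise level costs $nm/\lambda^2\approx nm/(\varepsilon^2T^4)$ samples.

This calculation treats the strategy as independent of the noise, which fails in two ways. First, an empirical equilibrium can overfit its own data. We prevent this by estimating $(a,a')$ and $(a',a)$ independently, and by adding the $\zeta$ term to hold the total variance fixed. Any event that is unlikely for fresh Gaussian noise is then unlikely at every admissible solution.

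Second, the caps depend on tables that will be used again. The checkpoint removes this dependence: with high probability it is a function of table $0$ alone.

### 3.2 Overview of Lower Bound

**Theorem 3.** *Under the condition of Theorem 1, every $R$-round algorithm with success probability $2/3$ has sample complexity $\Omega\big((m+nm/R^4)/\varepsilon^2\big)$.*

Each row hides a pointer to another row in one entry of magnitude about $\varepsilon R^2$. A near-optimal strategy must put mass $\Omega(1/R)$ on row $1$, and this mass can fall by only $O(1/R^2)$ along each pointer. The learner must therefore identify more than $R$ consecutive pointers. It lacks the rounds to follow them in order, so it must pay for a constant fraction of all pointers, at about $m/(\varepsilon^2R^4)$ samples each. Appendix B gives the proof.

**Remark.** For large $n$ and $R\le n^{1/4}$, the proof uses only near-optimality of the row strategy. Averaging the played strategies therefore gives a regret lower bound of $\Omega(\sqrt{nmK}/R^2)$ over $K\ge nm$ episodes. This answers the regret formulation of the question in [QW24] negatively.

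## 4 Discussion

Adaptivity reduces the cost of the joint action space by a factor of $R^4$, until the fully adaptive rate is reached at $R\approx n^{1/4}$.

Two limits of the result should be noted. We do not treat the case where both $R$ and $n^{1/4}$ exceed $\kappa/\sqrt\varepsilon$, in which a learner may avoid observing most entries. We also bound only samples and rounds: the cap updates solve variational inequalities that need not be monotone.

**Open Question.** *Can the tradeoff of Theorem 1 be attained in polynomial time?*

## A Upper Bound for Zero-Sum Games

### A.1 Gaussian Estimates from Bounded Samples

**Lemma 4.** *Let $\nu>0$ and let $p\ge2$ be an integer. From $O(p+p^3/\nu^2)$ i.i.d. samples in $[-1,1]$ with mean $\mu$, one can produce a variable within total variation distance $O(\sqrt p\,2^{-p})$ of $\mathcal N(\mu,\nu^2)$.*

*Proof.* Split the samples into batches with means $\mu_0,\dots,\mu_p$. By Hoeffding's inequality, we can make each mean lie within $\nu/(6\sqrt p)$ of $\mu$ except with probability $4^{-p}$, and have variance at most $\nu^2/2$. Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_j$ the monic Hermite polynomials. Put
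$$u_j=\frac{\mu_j-\mu_0}{\nu},\qquad f=\sum_{j=0}^p u_1\cdots u_j\frac{\mathrm{He}_j}{j!}.$$
Output $\mu_0+\nu X$, where $X$ has density proportional to $f_+\varphi$. Since $\int f\varphi=1$, this density is at $L^1$ distance $2\int f_-\varphi$ from $f\varphi$.

Condition on an accurate $\mu_0$. Except with probability $p4^{-p}$, every $|u_j|\le1/(3\sqrt p)$. Gaussian hypercontractivity gives $\|\mathrm{He}_j\|_{L^p(\varphi)}\le p^{j/2}\sqrt{j!}$. On this event, therefore,
$$\int f_-\varphi\le\|f-1\|_{L^p(\varphi)}^p\le2^{-p}.$$
Also $\mathbb E\|f\|_{L^2(\varphi)}^2\le\sum_j1/j!\le e$. By Cauchy–Schwarz, the exceptional event contributes $O(\sqrt p\,2^{-p})$ to $\mathbb E\int f_-\varphi$.

Finally, with $u=(\mu-\mu_0)/\nu$, we have $\mathbb Ef=\sum_{j\le p}u^j\mathrm{He}_j/j!$. The full series equals $\varphi(x-u)/\varphi(x)$, and its tail has $L^2(\varphi)$ norm at most $2^{-p}$. ∎

The tables contain $\operatorname{poly}(m)$ estimates. Taking $p=O(\log(m/\delta))$, we may treat them all as exactly Gaussian, at a cost of $\delta/2$ in failure probability. An estimate with precisions $N,N'$ uses $\widetilde O(1+NN'/\lambda^2)$ samples.

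### A.2 The Regularized Path

We first record two facts about stacked vectors $v,v'$. Capacities double from level to level, so the nonzero copies of action $i$ have total capacity at most $2(Pv)_i+1/m$. Hence
$$c(\operatorname{supp}v)\le6.\tag{1}$$
If $h_i(v)\ge h_i(v')+2$, then copy $(i,h_i(v)-1)$ is full in $v$ and zero in $v'$. Hence
$$\sum_{i:\,h_i(v)\ge h_i(v')+2}c_{h_i(v)}\le2\|v-v'\|^2.\tag{2}$$
For the same reason, heights differ by at most one if $\|v-v'\|_\infty\le n^{-1/2}$.

Let $S=P^\top AP$, which is antisymmetric. For $\xi\in\mathbb R^d$, let $V_t(\xi)$ be the unique solution of $\mathrm{VI}(v\mapsto\theta_tSv+v+b+\xi,\ \mathcal C)$. Call $\xi$ *mild* if $|\xi_a|\le\sqrt{c_a}/10$ for all $a$.

**Lemma 5.** *For all $\xi,\xi'$,*
$$\|V_t(\xi)-V_t(\xi')\|^2\le\langle\xi'-\xi,\ V_t(\xi)-V_t(\xi')\rangle.\tag{3}$$
*In particular, $V_t$ is $1$-Lipschitz. If $\xi$ is mild, then:*

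*(a) $V_t(\xi)$ is stacked;*

*(b) $\operatorname{gap}(PV_t(\xi))\le4L/\theta_t$;*

*(c) $\|V_t(\xi)-V_{t-1}(\xi)\|\le14L/t$ for $t\ge2$.*

*Proof.* For (3), test each solution against the other and add the two inequalities. The terms involving $S$ cancel.

Let $\xi$ be mild and $v=V_t(\xi)$. The cost per unit of mass at $a=(i,l)$ satisfies
$$\frac{v_a+b_a+\xi_a}{\sqrt{c_a}}\in\big[2(l-l_0)-0.1,\ 2(l-l_0)+1.1\big].$$
These intervals are disjoint and increasing in $l$. Moving mass to a lower copy that is not full would preserve $Pv$ and violate the variational inequality. This proves (a).

All these costs lie in $[-0.1,2L-0.9]$, and the total mass is $2$. Thus, for every $v'\in\mathcal C$,
$$\theta_t\langle APv,Pv-Pv'\rangle\le\langle v+b+\xi,v'-v\rangle\le4L.$$
Since $P\mathcal C=\Delta_n\times\Delta_m$, this proves (b).

For (c), let $v'=V_{t-1}(\xi)$. Multiply the inequality for $v$ by $\theta_{t-1}/\theta_t$ and add the inequality for $v'$. Using (1) for both supports,
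$$\|v-v'\|^2\le\Big(1-\frac{\theta_{t-1}}{\theta_t}\Big)\langle v+b+\xi,v-v'\rangle\le\frac2t\cdot2L\sqrt{12}\,\|v-v'\|.\qquad∎$$

**A Reference Path.** Let $D_\infty=\operatorname{diag}(\sqrt{\min\{c_a,1/n\}})$ be the matrix $D$ for $k=\infty$. Each coordinate of $g$ and of $(\sqrt n/\sigma)V_t(\sigma D_\infty g)$ is a $1$-Lipschitz function of $g$. By Gaussian concentration, for standard Gaussian $g$ all these coordinates, for all $t\le T$, are within $s/2$ of their means except with probability
$$\delta':=2d(T+1)e^{-s^2/8}.$$
Fix a point $g^\star$ in this event, and define
$$p_t=V_t(\sigma D_\infty g^\star),\qquad \omega_t(g)=\max\Big\{\|g\|_\infty,\ \frac{\sqrt n}{\sigma}\|V_t(\sigma D_\infty g)-p_t\|_\infty\Big\}.$$

The path $(p_t)$ is deterministic and is used only in the analysis. The function $\omega_t$ is $1$-Lipschitz, and $\Pr[\omega_t(g)>s]\le\delta'$. If $\omega_t(g)\le2s$, then $\sigma Dg$ is mild for every cap vector. In particular, Lemma 5 applies to $(p_t)$.

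### A.3 Progress of the Caps

Define the *deficit* of a cap vector by
$$U_t(k)=\sum_{i:\,k_i<h_i(p_t)+2}c_{h_i(p_t)}.$$
Since $k_i\ge4$, each term is at least $8/n$ and at most $2(Pp_t)_i$. Thus $U_t(k)$ is either zero or lies in $[8/n,4]$.

**Lemma 6.** *Suppose that $\omega_t(g)\le2s$. Let $v=V_t(\sigma Dg)$ and $U=U_t(k)$. Then $v$ is stacked, and:*

*(a) its nonzero uncovered copies have total capacity at most $9U$;*

*(b) $U_t(h(v)+4)\le U/2$;*

*(c) $\sum_{i:\,h_i(v)\ge h_i(p_t)+3}c_{h_i(v)}\le U$.*

*Proof.* Let $v^\circ=V_t(\sigma D_\infty g)$. Both $v$ and $v^\circ$ are stacked. Since $\|v^\circ-p_t\|_\infty\le n^{-1/2}$, we have $|h_i(v^\circ)-h_i(p_t)|\le1$ for every $i$.

Let $Y$ be the set of uncovered copies in $\operatorname{supp}v\cup\operatorname{supp}v^\circ$. The vector $\sigma(D-D_\infty)g$ is mild and vanishes on covered copies. So (3) gives $\|v-v^\circ\|^2\le c(Y)/100$.

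Consider the actions with a copy in $Y$. By (2), those with $h_i(v)\ge h_i(v^\circ)+2$ contribute at most $4\|v-v^\circ\|^2$ to $c(Y)$. For each remaining action, both heights are at most $h_i(p_t)+2$. It therefore has $k_i<h_i(p_t)+2$ and contributes at most $8c_{h_i(p_t)}$. Hence $c(Y)\le0.04\,c(Y)+8U$. This proves (a) and gives $\|v-v^\circ\|^2\le0.09U$.

An action counted in $U_t(h(v)+4)$ satisfies $h_i(v)\le h_i(p_t)-3\le h_i(v^\circ)-2$. It also has $c_{h_i(p_t)}\le2c_{h_i(v^\circ)}$. By (2), the new deficit is at most $4\|v-v^\circ\|^2\le U/2$.

An action counted in (c) satisfies $h_i(v)\ge h_i(v^\circ)+2$, so (2) proves (c). ∎

### A.4 The Noise at an Empirical Solution

Write $\gamma_d$ and $\varphi_d$ for the standard Gaussian measure and density on $\mathbb R^d$, and $\nabla w$ for the Jacobian of $w$.

**Lemma 7.** *Let $w:\mathbb R^d\to\mathbb R^d$ be Lipschitz and let $E$ be a Borel set. Suppose that $\|w\|\le1/4$ on $E$, and that $\|\nabla w\|_F\le1/4$ almost everywhere on $E$. If $G\in\mathbb R^{d\times d}$ and $\zeta\in\mathbb R^d$ have independent standard Gaussian entries, then*
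$$\Pr\Big[\exists g\in E:\ g=Gw(g)+\sqrt{1-\|w(g)\|^2}\,\zeta\Big]\le2\gamma_d(E).$$

*Proof.* On the open set $\{\|w\|<1/2\}$, put $u_0=\sqrt{1-\|w\|^2}$ and $u=(w,u_0)$. Then $u$ is a unit vector. Almost everywhere on $E$,
$$u^\top\nabla u=0,\qquad\|\nabla u\|_F\le\|\nabla w\|_F/u_0\le1/2.$$
With $\overline G=[G,\zeta]$, the equation reads $g=\overline Gu(g)$. Equivalently, $\zeta=\Psi(g):=(g-Gw(g))/u_0(g)$.

By the area formula for locally Lipschitz maps, the expected number of solutions in $E$, given $G$, is
$$\int_E\varphi_d(\Psi(g))\,|\det\nabla\Psi(g)|\,dg.$$
Differentiating gives $u_0\nabla\Psi=I-[G,\Psi]\nabla u$. For fixed $g$, the quantity $u_0^{-d}\varphi_d(\Psi(g))$ is the conditional density of $\overline Gu(g)$ at the point $g$, given $G$. Unconditionally, $\overline Gu(g)$ is standard Gaussian. Averaging over $G$, the expected number of solutions is therefore
$$\int_E\varphi_d(g)\ \mathbb E\Big[\big|\det(I-\overline G\nabla u(g))\big|\ \Big|\ \overline Gu(g)=g\Big]\,dg.$$

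Since $u^\top\nabla u=0$, the Gaussian matrix $\overline G\nabla u$ is independent of $\overline Gu$. We may thus drop the conditioning.

Let $\alpha_1,\dots,\alpha_d$ be the singular values of $\nabla u(g)$. By rotational invariance, the determinant has the law of $\det(I-Z\operatorname{diag}(\alpha))$ for a standard Gaussian $d\times d$ matrix $Z$. Expand it in principal minors. Distinct minors are uncorrelated, as one sees by negating a row that belongs to only one of them. A minor of $Z$ of order $r$ has second moment $r!$. Therefore
$$\mathbb E\det(I-Z\operatorname{diag}(\alpha))^2=\sum_{Y\subseteq[d]}|Y|!\prod_{a\in Y}\alpha_a^2\le\sum_{r\ge0}\Big(\sum_a\alpha_a^2\Big)^r\le\frac43.$$
The expected number of solutions in $E$ is thus at most $2\gamma_d(E)$. ∎

We now apply this to the algorithm. For admissible $v$, equation (1) and $t\le n^{1/4}$ give the ellipsoid bound
$$\max\Big\{\|Dv\|^2,\ \sum_{a\in\operatorname{supp}v}D_{aa}^4\Big\}\le\sum_{a\in\operatorname{supp}v}\frac{c_a^2}{N_a}\le\frac6n+81\rho_t^2\le(10\rho_t)^2\le\frac1{(8\beta_t)^2}.\tag{4}$$
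The last step holds because $\beta_t\rho_t=32000/C$.

For a fixed cap vector, $\widehat S=S+\lambda DGD$ with $G$ standard Gaussian. Thus an admissible $v$ solves $\mathrm{VI}(\widehat F_{t,k},\mathcal C)$ if and only if
$$v=V_t(\sigma Dg),\qquad\text{where}\quad g=G(\beta_tDv)+\sqrt{1-\|\beta_tDv\|^2}\,\zeta.\tag{5}$$

**Lemma 8.** *Fix $t$ and $k$ with $U_t(k)\le\rho_t$. With probability at least $1-4\delta'$ over a table, an admissible solution exists, and every admissible solution equals $V_t(\sigma Dg)$ for some $g$ with $\omega_t(g)\le s$.*

*Proof.* Define $w(g)=\beta_tDV_t(\sigma Dg)$. Let $\mathcal G$ be the set of $g$ for which $v=V_t(\sigma Dg)$ is admissible. By (4), $\|w\|\le1/8$ on $\mathcal G$.

**The Jacobian.** For almost every $g$, the map $V_t$ has a Jacobian $J$ at $\sigma Dg$, with $\|J\|_{\rm op}\le1$. If $v_a=0$, this coordinate is at its minimum, so row $a$ of $J$ vanishes. Differentiating (3) gives $\|Je_a\|^2\le-J_{aa}=0$, so column $a$ vanishes too. Hence
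$$\|DJD\|_F^2\le\sum_{a,a'}\frac{D_{aa}^4+D_{a'a'}^4}{2}J_{aa'}^2\le\sum_{a\in\operatorname{supp}v}D_{aa}^4.$$
Since $\nabla w=\beta_t\sigma DJD$, equation (4) gives $\|\nabla w\|_F\le1/8$ almost everywhere on $\mathcal G$.

**All Solutions Are Typical.** Apply Lemma 7 with $E=\mathcal G\cap\{\omega_t>s\}$. By (5), the second assertion fails with probability at most $2\delta'$.

**A Solution Exists.** Lemma 6(a) shows that $\{\omega_t\le2s\}\subseteq\mathcal G$. Define
$$\widetilde w=\min\{1,(2-\omega_t/s)_+\}\cdot w.$$
The scalar factor is $1$-Lipschitz and vanishes where $\omega_t\ge2s$. Therefore $\|\widetilde w\|\le1/8$ everywhere, and $\|\nabla\widetilde w\|_F\le1/4$ almost everywhere.

The map $g\mapsto G\widetilde w(g)+\sqrt{1-\|\widetilde w(g)\|^2}\,\zeta$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. By Lemma 7, except with probability $2\delta'$, all its fixed points have $\omega_t\le s$. At such a point $\widetilde w=w$, and (5) gives an admissible solution. ∎

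### A.5 Uniqueness of the Checkpoint

**Lemma 9.** *With probability at least $1-2\delta'$ over table $0$, the problem $\mathrm{VI}(\widehat F_{t,k},\mathcal C_k)$ has at most one stacked solution, simultaneously for all $t$ and $k$.*

*Proof.* On $\mathcal C_k$, the covered coordinates of $\widehat F_{t,k}$ and $\widehat F_{t,\infty}$ agree. So it suffices to show that $\widehat F_{t,\infty}$ is strictly monotone on stacked vectors. Let $G$ be its noise matrix.

A standard Gaussian $p\times q$ matrix has operator norm above $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$. By a union bound, except with probability $2\delta'$, we have $\|\zeta\|_\infty\le s$, and every $p\times q$ submatrix of $G$ has norm at most $2s\sqrt{p+q}$.

Let $v,v'$ be stacked, and let $Y$ be the union of their supports. By (1), $Y$ has at most $12/c_l$ copies at level $l$. Each block of $(D_\infty GD_\infty)_{Y,Y}$, indexed by two levels, thus has norm at most $2s\sqrt{24/n}$. The whole submatrix has norm at most $10sL/\sqrt n$.

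Also $\|(D_\infty\zeta)_Y\|\le s\sqrt{12}$. By (4), the square roots in $\widehat F_{t,\infty}(v)$ and $\widehat F_{t,\infty}(v')$ differ by at most $\beta_t\|v-v'\|/\sqrt n$. Since $\lambda\theta_t/\sqrt n\le4/(CsL^2)$,
$$\langle\widehat F_{t,\infty}(v)-\widehat F_{t,\infty}(v'),v-v'\rangle\ge\Big(1-\frac{14sL\lambda\theta_t}{\sqrt n}\Big)\|v-v'\|^2\ge\frac12\|v-v'\|^2.\qquad∎$$

### A.6 Proof of Theorem 2

**An Idealized Execution.** Imagine that all tables are drawn in advance. Let $q_t^\star$ be the admissible solution of $\mathrm{VI}(\widehat F_{t,\infty},\mathcal C)$ selected using table $0$. Lemma 8 applies because $U_t(\infty)=0$. On its good event, $q_t^\star=V_t(\sigma D_\infty g)$ with $\omega_t(g)\le s$, and so
$$|h_i(q_t^\star)-h_i(p_t)|\le1\quad\text{for all }i.\tag{6}$$

The *ideal phase $t$* performs the $L$ cap updates starting from $k=h(q_{t-1}^\star)+4$, or from $k=(4,\dots,4)$ if $t=1$.

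For $t=1$, the initial deficit is at most $4\le\rho_1$. For $t\ge2$, equation (6) shows that every action counted in the initial deficit has $h_i(p_t)\ge h_i(p_{t-1})+2$. By (2) and Lemma 5(c),
$$U_t(k)\le2\|p_t-p_{t-1}\|^2\le\rho_t.$$

In an ideal phase, the cap used with table $j$ depends only on tables $0,\dots,j-1$. We can therefore apply Lemma 8 conditionally on those tables. By Lemma 6(b), each successful update halves the deficit. After $L$ updates the deficit is at most $4\cdot2^{-L}<8/n$, so it is zero.

By a union bound, all these events and the event of Lemma 9 hold except with probability $(4T(L+1)+2)\delta'\le\delta/2$. We assume them from now on.

**Correctness.** Suppose that the actual phase $t$ starts with the ideal cap, as it does for $t=1$. Its updates are then the ideal ones, and they end with $k\ge h(p_t)+2$. By (6), $q_t^\star\in\mathcal C_k$, so $q_t^\star$ solves the checkpoint problem. Lemma 9 forces $q_t=q_t^\star$.

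By induction, the two executions agree. Lemma 5(b) then gives $\operatorname{gap}(Pq_T)\le4L/\theta_T=\varepsilon$.

**Sample Complexity.** Let $p_{t,i}$ be the block of $p_t$ belonging to action $i$. Minkowski's inequality and Lemma 5(c) give the trajectory bound
$$\sum_i\max_t\|p_{t,i}\|^2\le\Big(\|p_1\|+\sum_{t=2}^T\|p_t-p_{t-1}\|\Big)^2=O(L^4).$$
Because $p_t$ is stacked, $2^{h_i(p_t)}\le1+2n\|p_{t,i}\|^2$.

Every height computed in phase $t$ is either at most $h_i(p_t)+2$ or is counted in Lemma 6(c). Over the whole execution, the sums in Lemma 6(c) total at most $\sum_t2\rho_t=O(L^2)$.

Let $K_i$ be the largest cap used for action $i$. It follows that $\sum_i2^{K_i}$ is $\widetilde O(n)$ over the rows and $\widetilde O(m)$ over the columns. The precisions requested for the copies of action $i$, counted without repetition, sum to at most $2L+2^{K_i+1}$.

Each stored estimate is paid for once. Thus each of the $L+1$ tables costs $\widetilde O(nm+nm/\lambda^2)$ samples. Substituting $\lambda$ completes the proof. ∎

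## B Lower Bound for Zero-Sum Games

### B.1 Following a Random Permutation

Let $\pi$ be a uniformly random permutation of $[n]$, and put $i_t=\pi^t(1)$. A *probe* of $(i,j)$ reveals whether $\pi(i)=j$. Set $\gamma=10^{-4}$.

**Lemma 10.** *Let $1\le H\le n/8$. Suppose that a procedure makes at most $\gamma n^2$ probes in $r$ rounds. The probability that $i_0,\dots,i_H$ are distinct and that all pairs $(i_{t-1},i_t)$, $t\le H$, are probed is at most $8r/H+272\gamma$.*

*Proof.* Fix the procedure's random coins. Once a row or column has received more than $n/8$ of its probes, additionally probe that entire line in the same round. The total number of probes is then at most $17\gamma n^2$. Call a pair *found* if its probe was positive. Stop the process after any round that leaves more than $n/8$ found pairs.

**Unknown Pointers Are Spread Out.** At the start of a round, condition on the history and on at most $n/8$ further values of $\pi$. We claim that $\Pr[\pi(i)=j]\le2/n$ whenever $\pi(i)$ is unspecified.

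We may assume that $j$ is not a specified value, so neither row $i$ nor column $j$ has been fully probed. Take a consistent permutation with $\pi(i)=j$. There are at least $3n/4$ unspecified rows $i'$, and at most $n/4$ of them have a negative probe at $(i,\pi(i'))$ or $(i',j)$. For each of the others, exchanging $\pi(i)$ and $\pi(i')$ gives a consistent permutation. The result determines both $i'$ and the original permutation. This proves the claim.

Consequently, the expected number of found pairs is at most $34\gamma n$. The process is stopped with probability at most $272\gamma$.

**Progress in One Round.** Define the *depth* as the largest $t\le H$ such that $i_0,\dots,i_t$ are distinct and their consecutive pairs are found. At the start of a round, the found pairs divide $[n]$ into cycles and paths, counting isolated vertices as paths. Let $E$ be the round's probe set.

Follow the walk from $1$, exposing unknown pointers in order, until it closes or $H$ pointers have been exposed. Each exposure enters the first vertex of a path, and the next exposure leaves its last vertex. By the claim, the entered path has conditional expected size at most $2$.

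The conditional probability that the next two exposed pairs both lie in $E$ is at most $|E|(2/n)^2\le1/2$, because the second pair determines the first. The depth stops increasing at the first exposed pair outside $E$. Its expected increase is therefore at most
$$\sum_{j\ge1}2\cdot2^{-\lfloor(j-1)/2\rfloor}=8.$$
Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 3

All samples below take values $\pm1$. Two such distributions with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $2(\mu-\mu')^2$.

**The Term $m/\varepsilon^2$.** Let one uniformly random column have all entries $-4\varepsilon$, and let all other entries be zero. An $\varepsilon$-equilibrium puts mass at least $3/4$ on that column. With $Q$ samples, the average KL divergence from the transcript of the zero game to that of the planted game is at most $32\varepsilon^2Q/m$. In the zero game, the learner names the random column with probability at most $1/2$. Pinsker's inequality gives $Q=\Omega(m/\varepsilon^2)$.

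This proves the theorem if $n$ is bounded or $R>n^{1/4}$. Assume from now on that $n$ is large and $R\le n^{1/4}$.

**The Hard Instance.** Set
$$H=200(R+1),\qquad\alpha=\frac1{250H},\qquad\Lambda=\frac{2(H+1)\varepsilon}{\alpha}=O(\varepsilon R^2).$$
For small enough $\kappa$, we have $\Lambda\le1/4$. Fix a set $Z\subseteq[n]\setminus\{1\}$ of $\lfloor n/(50H)\rfloor$ *sinks*.

Let $g=\lfloor m/n\rfloor$. Index $ng$ columns by pairs $(j,o)\in[n]\times[g]$, and fill any remaining columns with zeros. Draw independent uniform offsets $o_{ij}\in[g]$, and define
$$M_{i,(j,o)}=\Lambda\Big(\mathbf 1[j=i]-\mathbf 1[i\notin Z,\ j=\pi(i),\ o=o_{ij}]-\alpha\mathbf 1[j=1]\Big).$$

Let $\tau$ be the first $t\ge1$ with $i_t\in Z\cup\{1\}$. Until then, each $i_t$ is uniform on $[n]\setminus\{i_1,\dots,i_{t-1}\}$. For large $n$, therefore,
$$\Pr[\tau\le H]\le0.03,\qquad\Pr[\tau\ge250H]\le0.01,\qquad\Pr[i_\tau=1]\le0.01.$$
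Call $\pi$ *good* if none of these events occurs.

**Approximate Equilibria Reveal the Path.** For good $\pi$, the uniform strategy on $i_0,\dots,i_\tau$ earns at least zero against every column. So the row strategy $x$ of any $\varepsilon$-equilibrium earns at least $-\varepsilon$ against every column. This implies
$$x_1\ge\alpha-\varepsilon/\Lambda,\qquad x_{i_t}\ge x_{i_{t-1}}-\varepsilon/\Lambda\quad(1\le t\le H).$$
Thus $X=\{i:x_i\ge\alpha/2\}$ contains $i_0,\dots,i_H$. Moreover, $|X|\le500H$.

**Simulating Samples with Probes.** Let $\eta=\gamma/200$ and $k_0=\lfloor\eta^2/\Lambda^2\rfloor$. Suppose that the learner uses $Q\le\eta^3n^2g/\Lambda^2$ samples.

A simulator draws the offsets itself. Only the entries $(i,(j,o_{ij}))$ then depend on $\pi$. For each such entry, it draws a maximally coupled pair of sample sequences of length $k_0$, one for $\pi(i)=j$ and one for $\pi(i)\ne j$. By Pinsker's inequality, they differ with probability at most $\eta$.

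The simulator probes $(i,j)$ in the first round if these sequences differ. It also probes $(i,j)$ in the round when the learner's total requests for that entry first exceed $k_0$. This lets it answer every request with the correct law.

At most $Q/(k_0+1)$ entries are sampled more than $k_0$ times. Given $\pi$, the transcript is independent of $o_{ij}$ for $j\ne\pi(i)$. The expected number of probes is therefore at most
$$n+\eta n^2+\frac{Q}{g(k_0+1)}\le3\eta n^2.$$
Let the simulator give up rather than exceed $\gamma n^2/2$ probes. This happens with probability at most $0.03$. In one further round it probes $X\times X$, which takes at most $\gamma n^2/2$ probes for large $n$.

If $\pi$ is good, the simulation finishes and the learner succeeds, then the event of Lemma 10 occurs with $r=R+1$. The learner's success probability is thus at most
$$0.05+0.03+\frac{8(R+1)}{H}+272\gamma<\frac23.$$
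Hence every successful learner has $Q>\eta^3n^2g/\Lambda^2=\Omega\big(nm/(\varepsilon^2R^4)\big)$. ∎
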